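# A Short Convergence Proof for Decentralized Stochastic Compositional Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao and Huang (NeurIPS 2021) introduced two decentralized methods for stochastic compositional optimization, one based on gossip and one on gradient tracking. Their convergence proof uses fourteen lemmas and two potential functions. We give one proof for both methods, with three short lemmas and no potential function. It yields their bounds with smaller constants and for a larger range of learning rates when the devices have the same local objective, a condition that their proof uses without stating it. A two-device example shows that both printed theorems are false without a condition of this kind. For arbitrary local objectives, our proof adds one explicit term to each bound and still gives the claimed rate $O(1/\sqrt{KT})$ for $K$ devices and sufficiently many iterations $T$.

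## 1 Introduction

In stochastic compositional optimization [9], one expectation sits inside a nonlinear function that is itself an expectation:

$$\min_{x\in\mathbb R^d}\ \mathbb E_\zeta\big[f\big(\mathbb E_\xi[g(x;\xi)];\zeta\big)\big].\tag{1}$$

Policy evaluation and meta-learning lead to problems of this form. Substituting samples into the chain rule gives a biased gradient, so algorithms usually maintain a running estimate of the inner function.

Gao and Huang [4] studied Eq. (1) on a network of $K$ devices and proposed the methods GP-DSCGD and GT-DSCGD. Their main results, Theorems 1 and 2 of [4], bound the mean squared gradient at the network average. The difficulty is that the inner estimation error, the consensus error and the tracking error drive one another. In [4], each squared error receives its own recursion. These are combined into a five-term potential for gossip and a different four-term potential for tracking.

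We show that most of this work can be avoided. Our contributions are as follows.

- We prove both theorems through one inequality for the gradient error. Local model increments, the disagreement between inner estimates and an auxiliary noiseless tracker are all analyzed in [4]. None of them is needed here.
- We recover the printed bounds of [4], including their constants and their whole parameter range, under a weaker condition than the equality of local functions used in that proof (Proposition 1).
- We show that the printed bounds can fail when the local objectives differ (Proposition 2). We prove corrected bounds under the stated assumptions of [4] alone (Theorems 1 and 2).

## 2 Related Works

### 2.1 Stochastic Compositional Optimization Problem

The moving-average estimate of the inner function comes from Wang, Fang and Liu [9], and its decentralized use from [4]. Zhao and Liu [13] treat directed networks, and Gao [3] treats compositions of many levels. Both change the inner estimator and obtain better sample complexity, so their theorems concern other algorithms. We know of no proof of the two theorems of [4] besides the original one.

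### 2.2 Decentralized Training Methods

Descent along the network average and our measure of heterogeneity are standard for decentralized SGD [6]. The bias of gossip methods with a fixed learning rate is also well known [12]. Gradient tracking removes this bias and has been analyzed for unbiased gradients in [8, 5, 2]. Xu et al. [11] allow biased gradients in a momentum tracking method and use a potential function.

The closest precedents for our technique bound entire error sequences in terms of one another. Xu, Zhu, Soh and Xie [10] use square-summed errors. Nedić, Olshevsky and Shi [7] use weighted supremum norms and the small gain theorem. Alghunaim, Cai and Sayed [1] compute propagation gains for strongly convex stochastic problems. We take this viewpoint from that literature, and our Lemma 1 is a standard tool of it. The descent step in Lemma 3 is also standard and appears in [4]. What we add are the two observations in Section 4.3, which make this approach short for compositional problems and accurate enough to recover the printed constants.

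## 3 Decentralized Stochastic Compositional Optimization Methods

### 3.1 Problem Definition

Device $k$ holds $g^{(k)}(x)=\mathbb E_\xi[g^{(k)}(x;\xi)]\in\mathbb R^{d'}$ and $f^{(k)}(y)=\mathbb E_\zeta[f^{(k)}(y;\zeta)]\in\mathbb R$. The common task is

$$\min_{x\in\mathbb R^d}F(x)=\frac1K\sum_{k=1}^KF^{(k)}(x),\qquad F^{(k)}=f^{(k)}\circ g^{(k)}.\tag{2}$$

Communication is described by a matrix $W=[w_{kj}]$.

**Assumption 1.** *$W$ is nonnegative, symmetric and doubly stochastic. Its second largest eigenvalue modulus $\lambda$ is less than $1$. (For $K=1$, put $\lambda=0$.)*

For a family $a=(a^{(1)},\dots,a^{(K)})$, write $(Wa)^{(k)}=\sum_jw_{kj}a^{(j)}$ and $\bar a=\frac1K\sum_ka^{(k)}$.

### 3.2 Gossip-based Method

We recall the algorithms of [4] with constant parameters $\beta,\gamma,\eta>0$ and batch size $B$, as in its theorems.

**Algorithm 1 (GP-DSCGD).** All devices start at a given point $x_0$. At iteration $t$, device $k$ draws a batch $\mathcal B_t^{(k)}$, then a batch $\mathcal A_t^{(k)}$, and computes

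$$\begin{aligned}
u_t^{(k)}&=(1-\gamma\beta)u_{t-1}^{(k)}+\gamma\beta\,g^{(k)}(x_t^{(k)};\mathcal B_t^{(k)})\quad(t\ge1),\qquad u_0^{(k)}=g^{(k)}(x_0;\mathcal B_0^{(k)}),\\
v_t^{(k)}&=\nabla g^{(k)}(x_t^{(k)};\mathcal B_t^{(k)}),\qquad z_t^{(k)}=(v_t^{(k)})^\top\nabla f^{(k)}(u_t^{(k)};\mathcal A_t^{(k)}).
\end{aligned}\tag{3}$$

With the direction $s_t=z_t$, the models are updated by

$$x_{t+1}=(1-\beta)x_t+\beta Wx_t-\eta\beta s_t.\tag{4}$$

### 3.3 Gradient-Tracking-based Method

**Algorithm 2 (GT-DSCGD).** Use Eqs. (3) and (4) with the direction

$$s_t=Ws_{t-1}+z_t-z_{t-1},\qquad s_{-1}=z_{-1}=0.\tag{5}$$

Since $W$ preserves averages, both algorithms satisfy $\bar s_t=\bar z_t$, and therefore

$$\bar x_{t+1}=\bar x_t-\eta\beta\bar z_t.\tag{6}$$

## 4 Convergence Analysis

### 4.1 Assumptions

The assumptions are those of [4]. They hold for every device and at every point, with positive constants. Norms are Euclidean, and Frobenius for matrices.

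**Assumption 2.** *(Smoothness) $\nabla f^{(k)}$ is $L_f$-Lipschitz and $\nabla g^{(k)}$ is $L_g$-Lipschitz.*

**Assumption 3.** *(Bounded gradient) $\mathbb E\|\nabla f^{(k)}(y;\zeta)\|^2\le C_f^2$ and $\mathbb E\|\nabla g^{(k)}(x;\xi)\|^2\le C_g^2$.*

**Assumption 4.** *(Bounded variance) The mean squared errors of $\nabla f^{(k)}(y;\zeta)$, $\nabla g^{(k)}(x;\xi)$ and $g^{(k)}(x;\xi)$ are at most $\sigma_f^2$, $\sigma_{g'}^2$ and $\sigma_g^2$, respectively.*

As usual, a batch quantity is the mean of $B$ fresh, independent, unbiased samples. Conditionally on earlier draws, it is unbiased, obeys Assumption 3, and obeys Assumption 4 with the variance divided by $B$.

Let $\Delta=F(x_0)-\inf F$, assumed finite. We abbreviate

$$L_1=C_g^2L_f,\quad L_2=C_fL_g,\quad L_F=L_1+L_2,\qquad V_1=C_g^2\sigma_f^2+C_f^2\sigma_{g'}^2,\quad V_2=C_g^2L_f^2\sigma_g^2 .$$

The quantity to be bounded and the heterogeneity at a point $x$ are

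$$G_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar x_t)\|^2,\qquad \delta(x)=\Big(\frac1K\sum_{k=1}^K\|\nabla F^{(k)}(x)-\nabla F(x)\|^2\Big)^{1/2}.$$

Put $\delta_0=\delta(x_0)$ and $\delta=\sup_x\delta(x)$. Assumption 3 gives $\delta\le C_fC_g$, so these definitions impose no further condition.

### 4.2 Convergence Rate

**Theorem 1.** *Under Assumptions 1–4, run Algorithm 1 with $\beta\le\min\{1,\frac1\gamma\}$ and $\eta\le\min\{\frac{\gamma}{4L_1},\frac{1-\lambda}{2L_F}\}$. Then, for all $T,B\ge1$,*

$$G_T\le\frac{2\Delta}{\eta\beta T}+\frac{6V_1+12V_2}{B}+\frac{8\eta^2L_F^2\delta^2}{(1-\lambda)^2}.\tag{7}$$

**Corollary 1.** *In Theorem 1, fix $\beta,\gamma$ and $\kappa>0$. Take $\eta=\kappa\sqrt{K/T}$ and $B=\lceil\sqrt{KT}\rceil$, with $T$ large enough that $\eta$ is admissible. Then*

$$G_T\le\frac{2\Delta/(\kappa\beta)+6V_1+12V_2}{\sqrt{KT}}+\frac{8\kappa^2L_F^2\delta^2K}{(1-\lambda)^2T}.$$

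**Theorem 2.** *Under Assumptions 1–4, run Algorithm 2 with $\beta\le\min\{1,\frac1\gamma\}$ and $\eta\le\min\{\frac{\gamma}{8L_1},\frac{(1-\lambda)^2}{\sqrt8\,L_F}\}$. Then, for all $T,B\ge1$,*

$$G_T\le\frac{2\Delta}{\eta\beta T}+\frac{6V_1+12V_2}{B}+\frac{8\eta^2L_F^2\delta_0^2}{(1-\lambda)^4T}.\tag{8}$$

**Corollary 2.** *In Theorem 2, choose the parameters as in Corollary 1. Then*

$$G_T\le\frac{2\Delta/(\kappa\beta)+6V_1+12V_2}{\sqrt{KT}}+\frac{\delta_0^2}{T}.$$

**Remark 1.** The corollaries follow by substitution. Their bounds are $O(1/\sqrt{KT})$ once $T\ge K^3/(1-\lambda)^4$ and $T\ge K$, respectively. For small $\epsilon$, reaching $G_T\le\epsilon$ thus takes $O(1/(K\epsilon^2))$ rounds and $O(1/(K\epsilon^3))$ samples per device. These are the complexities claimed in [4], now established for heterogeneous devices too.

We next compare with the printed statements. Theorems 1 and 2 of [4] require $\beta\le\min\{\frac1{8\gamma},\frac1{2\eta L_F},1\}$ and the conditions on $\eta$ recalled in Appendix A.4. In our notation, their conclusions [4, Eqs. (14) and (17)] are

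$$G_T\le\frac{2\Delta}{\eta\beta T}+\frac{6V_1+\big(2+\frac6{\gamma\beta}\big)V_2+R_1}{B}\qquad\text{(Algorithm 1)},\tag{9}$$

$$G_T\le\frac{2\Delta}{\eta\beta T}+\frac{6V_1+\big(3+\frac8{\gamma\beta}\big)V_2+R_2}{B}\qquad\text{(Algorithm 2)}.\tag{10}$$

Here $R_1$ and $R_2$ collect the remaining printed terms, which are nonnegative and independent of $B$ and $T$. They involve a constant $\sigma^2$ that [4] leaves undefined, apparently $\sigma_g^2$. Its value does not matter below.

**Proposition 1.** *All parameters allowed in Theorem 1 or Theorem 2 of [4] are allowed in our theorem of the same number. For these parameters, Eq. (7) implies Eq. (9) if $\delta=0$, and Eq. (8) implies Eq. (10) if $\delta_0=0$.*

**Remark 2.** The proof in [4] uses more than these conditions. Its Eqs. (36) and (41) identify $g^{(k)}$ and $\nabla g^{(k)}$ with their network averages. Its Eq. (39) treats $\nabla f^{(k)}$ and $\nabla f^{(k')}$ as one function. Together these identifications force $\delta=0$. For tracking, its Eq. (63) makes the same identifications at the starting point, which force $\delta_0=0$. Section 5 shows that the conditions cannot simply be dropped.

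### 4.3 Proof Sketch

We study the error $e_t^{(k)}=z_t^{(k)}-\nabla F^{(k)}(\bar x_t)$ in the root mean square norm over devices, iterations and samples. Two observations shorten the argument.

**Compare the inner estimate with $g^{(k)}(\bar x_t)$.** The target $g^{(k)}(x_t^{(k)})$ used in [4] moves with every gossip step, so local model increments have to be controlled. Our target moves only through Eq. (6). The triangle inequality then bounds $e$ by the sampling noise, the average direction $\bar z$, and the disagreement in $s$ (Lemma 2).

**Split $e$ orthogonally.** Descent pays only for the average $\bar e$, while only the deviation $\hat e=e-\bar e$ feeds back through the network. For either algorithm we obtain

$$\|\bar e\|^2+\|\hat e\|^2=\|e\|^2\le\|\hat e\|^2+\tfrac12\|\bar z\|^2+\text{noise and heterogeneity}.$$

The terms $\|\hat e\|^2$ cancel, and $\frac12\|\bar z\|^2$ cancels the negative term in the descent inequality (Lemma 3). The Appendix gives the complete proof.

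## 5 Counterexample

**Proposition 2.** *There is an instance satisfying Assumptions 1–4 on which both Eq. (9) and Eq. (10) fail, for all $\beta,\gamma,\eta$ allowed in [4], all $T\ge3$, and all sufficiently large $B$.*

*Proof.* Take $K=2$, $d=d'=1$, all $w_{kj}=\frac12$, noiseless samples, and

$$g^{(1)}(x)=g^{(2)}(x)=x,\qquad f^{(1)}(y)=y-2\cos y,\qquad f^{(2)}(y)=-y .$$

The assumptions hold with $\lambda=0$, $C_f=3$, $L_f=2$ and the other constants equal to $1$, so $L_F=5$. Since $F(x)=-\cos x$, the start $x_0=0$ gives $\Delta=0$. Both algorithms produce

$$s_0=z_0=(1,-1),\quad x_1=(-\eta\beta,\eta\beta),\quad u_1=\gamma\beta x_1,\quad \bar z_1=-\sin(\gamma\eta\beta^2).$$

Thus $\bar x_2=\eta\beta\sin(\gamma\eta\beta^2)$. This lies in $(0,\frac1{10})$, because $\eta\beta\le\frac1{10}$ and $\gamma\beta\le\frac18$. Hence $G_T\ge\sin^2(\bar x_2)/T>0$, independently of $B$. The right sides of Eqs. (9) and (10) tend to zero as $B\to\infty$. $\square$

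The example also illustrates why the last term of Eq. (7) has order $\eta^2$ and no factor $1/T$. The state $x=u=(0,2\eta)$ is a fixed point of Algorithm 1, and there $F'(\bar x)^2=\sin^2\eta$.

## 6 Conclusion

Both convergence theorems of [4] follow from a single estimate of the gradient error, measured at the network average. This estimate gives the printed bounds for devices with a common objective. For other devices, it supplies the terms missing from those bounds and preserves the claimed asymptotic complexities.

## A Appendix

For a sequence of families $a_t=(a_t^{(1)},\dots,a_t^{(K)})$ of random vectors, define

$$\hat a_t^{(k)}=a_t^{(k)}-\bar a_t,\qquad |a_t|^2=\frac1K\sum_{k=1}^K\mathbb E\|a_t^{(k)}\|^2,\qquad \|a\|_T^2=\frac1T\sum_{t=0}^{T-1}|a_t|^2 .$$

A single vector or number counts as a family with $K$ equal members. Every sequence is set to zero at $t=-1$, so delaying it by one step does not increase $\|\cdot\|_T$. Orthogonality and Assumption 1 give

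$$|a_t|^2=|\bar a_t|^2+|\hat a_t|^2,\qquad \widehat{Wa_t}=W\hat a_t,\qquad |W\hat a_t|\le\lambda|\hat a_t|.\tag{11}$$

Set $p_t^{(k)}=\nabla F^{(k)}(\bar x_t)$ and $e_t=z_t-p_t$. Then $\bar p_t=\nabla F(\bar x_t)$ and $G_T=\|\bar p\|_T^2$. All norms below are finite by Assumptions 3 and 4.

By Jensen's inequality, $\|\nabla f^{(k)}\|\le C_f$ and $\|\nabla g^{(k)}\|\le C_g$. In particular, $g^{(k)}$ is $C_g$-Lipschitz. Adding and subtracting $\nabla g^{(k)}(x')^\top\nabla f^{(k)}(u)$ gives

$$\|\nabla g^{(k)}(x)^\top\nabla f^{(k)}(u)-\nabla F^{(k)}(x')\|\le L_2\|x-x'\|+C_gL_f\|u-g^{(k)}(x')\|.\tag{12}$$

Taking $u=g^{(k)}(x)$ shows that each $F^{(k)}$, and hence $F$, is $L_F$-smooth.

### A.1 Lemmas for Both Algorithms

Throughout, Assumptions 1–4 hold and $\beta\le\min\{1,1/\gamma\}$.

**Lemma 1.** *Let $0<\theta\le1$. If nonnegative numbers satisfy $a_{-1}=0$ and $a_t\le(1-\theta)a_{t-1}+b_t$ for $t\ge0$, then $\|a\|_T\le\|b\|_T/\theta$.*

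*Proof.* The triangle inequality gives $\|a\|_T\le(1-\theta)\|a\|_T+\|b\|_T$. $\square$

**Lemma 2.** *Both algorithms satisfy*

$$\|e\|_T\le\frac{\eta L_F}{1-\lambda}\|\hat s\|_T+\frac{\eta L_1}{\gamma}\|\bar z\|_T+\sqrt{V_1/B}+\sqrt{V_2/B}.\tag{13}$$

*Proof.* Omitting the indices $t$ and $k$, write

$$z-\nabla g(x)^\top\nabla f(u)=v^\top\big(\nabla f(u;\mathcal A)-\nabla f(u)\big)+\big(v-\nabla g(x)\big)^\top\nabla f(u).$$

Given all draws before $\mathcal A$, the first term has mean zero and the second is fixed. Their mean squares therefore add. The first is at most $C_g^2\sigma_f^2/B$. The second is at most $C_f^2\sigma_{g'}^2/B$, because $\|\nabla f(u)\|\le C_f$ always. The total is at most $V_1/B$, even though $u$ and $v$ share a batch. With $r_t^{(k)}=u_t^{(k)}-g^{(k)}(\bar x_t)$, Eq. (12) now gives

$$\|e\|_T\le\sqrt{V_1/B}+L_2\|\hat x\|_T+C_gL_f\|r\|_T.\tag{14}$$

To bound $r$, let $\nu=\sigma_g/\sqrt B$. Then $|r_0|\le\nu$, and for $t\ge1$,

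$$r_t^{(k)}=(1-\gamma\beta)\big[r_{t-1}^{(k)}+g^{(k)}(\bar x_{t-1})-g^{(k)}(\bar x_t)\big]+\gamma\beta\big[g^{(k)}(x_t^{(k)};\mathcal B_t^{(k)})-g^{(k)}(\bar x_t)\big].$$

By Eq. (6) and the triangle inequality,

$$|r_t|-\nu\le(1-\gamma\beta)(|r_{t-1}|-\nu)+C_g\eta\beta|\bar z_{t-1}|+C_g\gamma\beta|\hat x_t|.$$

Apply Lemma 1 to $a_t=\max\{|r_t|-\nu,0\}$, noting that $a_0=0$. This yields

$$\|r\|_T\le\nu+\frac{C_g\eta}{\gamma}\|\bar z\|_T+C_g\|\hat x\|_T.\tag{15}$$

Finally, $\hat x_0=0$, and Eqs. (4) and (11) give $|\hat x_t|\le(1-\beta(1-\lambda))|\hat x_{t-1}|+\eta\beta|\hat s_{t-1}|$. By Lemma 1,

$$\|\hat x\|_T\le\frac{\eta}{1-\lambda}\|\hat s\|_T.\tag{16}$$

Substitute Eq. (15) into Eq. (14). The coefficient of $\|\hat x\|_T$ becomes $L_2+L_1=L_F$, and Eq. (16) gives the claim. $\square$

**Lemma 3.** *Suppose that $\eta\beta L_F\le\frac12$ and that, for some $H\ge0$,*

$$\|e\|_T\le\tfrac1{\sqrt2}\|\hat e\|_T+\tfrac14\|\bar z\|_T+\sqrt{V_1/B}+\sqrt{V_2/B}+H.\tag{17}$$

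*Then $G_T\le\frac{2\Delta}{\eta\beta T}+\frac{6V_1+12V_2}{B}+8H^2$.*

*Proof.* Smoothness, Eq. (6) and the identity $2\langle\bar p_t,\bar z_t\rangle=\|\bar p_t\|^2+\|\bar z_t\|^2-\|\bar e_t\|^2$ give

$$F(\bar x_{t+1})\le F(\bar x_t)-\frac{\eta\beta}2\Big(\|\bar p_t\|^2+(1-\eta\beta L_F)\|\bar z_t\|^2-\|\bar e_t\|^2\Big).$$

Taking expectations and summing over $t$, we obtain

$$G_T\le\frac{2\Delta}{\eta\beta T}+\|\bar e\|_T^2-\tfrac12\|\bar z\|_T^2.\tag{18}$$

Square Eq. (17) using the Cauchy–Schwarz inequality $(\sum_iy_i)^2\le\sum_iy_i^2/\omega_i$, with the weights $\omega=(\frac12,\frac18,\frac16,\frac1{12},\frac18)$, which sum to $1$. By Eq. (11),

$$\|\bar e\|_T^2+\|\hat e\|_T^2\le\|\hat e\|_T^2+\tfrac12\|\bar z\|_T^2+\frac{6V_1+12V_2}{B}+8H^2.$$

Cancel $\|\hat e\|_T^2$ and substitute into Eq. (18). $\square$

### A.2 Convergence Analysis of Algorithm 1

*Proof of Theorem 1.* Here $\hat s=\hat z=\hat e+\hat p$, so $\|\hat s\|_T\le\|\hat e\|_T+\delta$. The hypotheses give $\eta\beta L_F\le\frac{\eta L_F}{1-\lambda}\le\frac12$ and $\frac{\eta L_1}\gamma\le\frac14$. Thus Eq. (13) implies Eq. (17) with $H=\frac{\eta L_F\delta}{1-\lambda}$. Lemma 3 gives Eq. (7). $\square$

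### A.3 Convergence Analysis of Algorithm 2

*Proof of Theorem 2.* Put $\tau=\eta L_F/(1-\lambda)^2$, so that $\eta\beta L_F\le\tau\le1/\sqrt8<\frac12$. We have $|\hat p_0|=\delta_0$. For $t\ge1$, smoothness and Eq. (6) give

$$|\hat p_t-\hat p_{t-1}|\le|p_t-p_{t-1}|\le\tau|\bar z_{t-1}|.$$

Substituting $z=e+p$ into Eq. (5), we get, for all $t\ge0$,

$$|\hat s_t|\le\lambda|\hat s_{t-1}|+|\hat e_t|+|\hat e_{t-1}|+\tau|\bar z_{t-1}|+\delta_0\mathbf 1_{\{t=0\}}.$$

By Lemma 1,

$$\frac{\eta L_F}{1-\lambda}\|\hat s\|_T\le2\tau\|\hat e\|_T+\tau^2\|\bar z\|_T+\frac{\tau\delta_0}{\sqrt T}.$$

Now $2\tau\le1/\sqrt2$ and $\tau^2+\eta L_1/\gamma\le\frac18+\frac18$. Thus Eq. (13) implies Eq. (17) with $H=\tau\delta_0/\sqrt T$. Lemma 3 gives Eq. (8). $\square$

### A.4 Comparison with the Original Parameters

*Proof of Proposition 1.* Both theorems of [4] impose $\beta\le1$ and $\gamma\beta\le\frac18$, so our condition on $\beta$ holds. The coefficients of $V_2/B$ in Eqs. (9) and (10) are then at least $50$ and $67$, whereas ours is $12$. It remains to check $\eta$.

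Each theorem of [4] requires $\eta\le\min\{\eta_1,\eta_2,\eta_3\}$. In both, $\eta_3$ is the positive root of an equation $a\eta^2+b\eta=c$ with $a,b,c>0$, so $\eta\le c/b$. We also use $1-\lambda^2\le2(1-\lambda)$.

For Algorithm 1, [4, Eq. (13)] gives

$$\eta_1=\frac{\gamma}{3\sqrt6L_1},\qquad \eta_2\le\frac{(1-\lambda^2)C_g^2L_f^2}{\gamma(99L_1^2+24L_2^2)},\qquad \frac cb=\frac{\gamma(1-\lambda^2)}{8C_g^2L_f^2}.$$

Hence $\eta\le\gamma/(4L_1)$. Since $99L_1^2+24L_2^2\ge12L_F^2$, we also have

$$\eta^2\le\eta_2\,\frac cb\le\frac{(1-\lambda^2)^2}{96L_F^2}\le\frac{(1-\lambda)^2}{4L_F^2}.$$

For Algorithm 2, [4, Eq. (16)] gives

$$\eta_1=\frac{4\gamma(1-\lambda^2)}{8\gamma^2L_F^2+289L_1^2+16L_2^2},\qquad \eta_2=\frac{\gamma}{2\sqrt{19L_1^2+L_2^2}},\qquad \frac cb=\frac{(1-\lambda)^2(1-\lambda^2)}6.$$

Hence $\eta\le\eta_2\le\gamma/(8L_1)$. Since $\frac1{289}+\frac1{16}<\frac1{15}$, Cauchy–Schwarz gives $289L_1^2+16L_2^2\ge15L_F^2$. Moreover, $8\gamma^2+15\ge2\sqrt{120}\,\gamma\ge\frac{64}3\gamma$. Therefore

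$$\eta^2\le\eta_1\,\frac cb\le\frac{3(1-\lambda^2)}{16L_F^2}\cdot\frac{(1-\lambda)^2(1-\lambda^2)}6\le\frac{(1-\lambda)^4}{8L_F^2}.\qquad\square$$
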